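# THE COST OF REORDERING IN ASYNCHRONOUS INCREMENTAL SUBGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

We study the minimization of an average of Lipschitz convex functions over a bounded convex set, when component values and subgradients reach a coordinator asynchronously. The components are drawn independently, but an adversary may move each one by up to $T$ places in the order of arrival, and may evaluate it at a point that is up to $D$ steps old. In the worst case, the incremental subgradient method needs order $T/\epsilon^2$ evaluations to reach accuracy $\epsilon$, whatever its stepsizes. We show that this cost is not intrinsic. A coordinator that knows $T$ and $D$, and is told the original position and the evaluation point of each report, succeeds with high probability after
$$\tilde O\left(\frac T\epsilon+\frac{D+\sqrt{T+1}}{\epsilon^2}\right)$$
evaluations, for any dimension and any number of components. In high dimension, every method with bounded trial points needs order $T/\epsilon+(D+1)/\epsilon^2$. The bounds agree up to logarithms when $T\ge\epsilon^{-2}$ or $T\le(D+1)^2$, and a gap remains otherwise. Only evaluations are counted; the coordinator also computes centroids of log-concave densities.

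## 1. Introduction

This paper concerns the problem
$$\begin{array}{ll}\text{minimize}& f(x)=\frac1m\big(f_1(x)+\dots+f_m(x)\big)\\ \text{subject to}& x\in X,\end{array}\tag{1}$$
with convex, possibly nondifferentiable components $f_i:\Re^n\to\Re$ and a compact convex set $X$. Nedić, Bertsekas, and Borkar [16] proposed an asynchronous scheme for such problems. A pool of processors computes component subgradients, and an *updating system* applies them as they arrive:
$$x(t+1)=\mathcal P_X\big[x(t)-\alpha(t)g(t)\big],\qquad g(t)\in\partial f_{i(t)}\big(x(\tau(t))\big).\tag{2}$$
Under their *random rule*, indices $j(0),j(1),\dots$ are drawn independently and uniformly, and
$$i(t)=j(\pi(t)),\qquad|\pi(t)-t|\le T,\qquad\max\{0,t-D\}\le\tau(t)\le t,\tag{3}$$
where $\pi$ is a permutation of the nonnegative integers.

This model separates two effects. The map $\tau$ describes *delay*: a subgradient may belong to an old point. The map $\pi$ describes *reordering*: components may arrive out of turn. Reordering matters when it depends on the indices drawn, for example when some subproblems are fetched more slowly than others. The arriving components are then no longer independent.

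In [16] the two effects enter in the same way: the squared stepsizes in Lemma 5.2(b) of that paper have the coefficient $1+4D+2T$. The obvious safe method also treats them alike. It holds the trial point fixed for $2T+D+1$ steps, and uses one subgradient whose position in $\{j(t)\}$ was chosen in advance. This reaches accuracy $\epsilon$ in $O((T+D+1)/\epsilon^2)$ steps. We know of no better dimension-free bound in the literature.

We ask whether reordering really costs as much as delay, once the updating system is free to use any algorithm. With the Lipschitz constant and the radius of $X$ normalized to 1, our answers are as follows.

(a) For iteration (2), it does. Order $T/\epsilon^2$ steps can be necessary for every stepsize rule and every averaging scheme, even with $D=0$ and two linear components in the plane.

(b) For a different updating system, it does not. With high probability, $\tilde O(T/\epsilon+(D+\sqrt{T+1})/\epsilon^2)$ steps suffice, where $\tilde O$ hides logarithms of the accuracy and of the failure probability. The bound does not involve $m$ or $n$.

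(c) In high dimension, no method with bounded trial points can improve the order of the terms $T/\epsilon$ and $(D+1)/\epsilon^2$.

Result (b) is the main one. For $D=0$ and $T\geq1$, it lowers the error after $N$ steps from order $\sqrt{T/N}$ to $\tilde O(T/N+T^{1/4}/\sqrt N)$. The method never looks at the index $i(t)$, so it applies when $m$ is so large that no component is seen twice. It does need more than iteration (2): component values, the numbers $\pi(t)$ and $\tau(t)$, the bounds $T$ and $D$, and trial points that may lie outside $X$. In Lagrangian relaxation, the value of a component comes together with its subgradient.

Regarding earlier work, the cost of delay is well understood; see Nemirovski [17] and Woodworth, Wang, Smith, McMahan, and Srebro [25]. Mishchenko, Bach, Even, and Woodworth [15] obtain error of order $\sqrt{P/N}$ for Lipschitz convex problems with $P$ asynchronous processors. For dependent samples, Duchi, Agarwal, Johansson, and Jordan [8] show that the mixing time multiplies $1/\epsilon^2$, and that this is unavoidable in their model.

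Better bounds are known under additional structure. For smooth convex components, Dahan, Reshef, Goldstein, and Levy [6] confine data-dependent delays to a lower order term. With a proximal oracle, rounds of parallel queries achieve error inversely proportional to their number [25]. Randomized smoothing does the same with subgradients, but loses a factor $n^{1/4}$ (Duchi, Bartlett, and Wainwright [9]).

Adversarial orders are studied by Shumailov et al. [22] and by Das, Schölkopf, and Muehlebach [7]. For Lipschitz convex problems, the bounds of Liu and Zhou [13] that hold for arbitrary orders match those of the nonincremental method. Nearly random orders are considered in the streaming literature by Guha and McGregor [10]. In Shamir and Szlak [20], local permutations are chosen by the learner.

The difficulty in (b) is the following. To improve on the safe method, the trial point must move while a batch of components is arriving. The adversary can then show each component the points that it prefers, so the observed values are too low. We choose the motion so that this bias is bounded by an observable quadratic form of small trace. Later batches move less in the directions of that form. Since all batches come from the same functions, the total bias stays bounded. The directions in which motion is suppressed are few, in the sense of a determinant, and a centroid method handles them at a cost proportional to the logarithm of that determinant.

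Several ingredients are borrowed. Centroid methods are due to Levin [12] and Newman [19], and changes of metric to Shor [21]. Our soft cuts resemble the weights of Cover [3] and of Hazan, Agarwal, and Kale [11]; for other cutting plane methods with noise, see Marsden, O'Carroll, Sidford, and Zhang [14]. The constraint is handled as in Cutkosky and Orabona [5] and Cutkosky [4]. The dyadic decomposition is that of the Rademacher–Menshov inequality. An auxiliary sequence that exists only in the analysis is a device of Nemirovski, Juditsky, Lan, and Shapiro [18]. The lower bounds in (c) adapt the constructions of Arjevani and Shamir [1], Woodworth and Srebro [24], and [17], [25].

Section 2 describes the method and states the upper bound, and Section 3 states the lower bounds. Sections 4 and 5 contain the corresponding proofs.

## 2. Upper Bound for the Random Selection Rule

We write $f^*$ for the optimal value of (1) and fix an optimal solution $x^*$. A prime denotes transposition, and $\|g\|_\Sigma=(g'\Sigma g)^{1/2}$.

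**Assumption 2.1:** The set $X$ is closed and convex, contains $0$, and lies in the Euclidean unit ball. Each $f_i$ is convex and 1-Lipschitz on $\Re^n$, and $|f_i(0)|\le1$.

Scaling covers a radius $R$ and a Lipschitz constant $C$, with $|f_i(0)|\le CR$. One then replaces $\epsilon$ by $\epsilon/(CR)$ in the bounds.

**Assumption 2.2:**

(a) The indices $j(t)$ are independent and uniform on $\{1,\dots,m\}$, and Eq. (3) holds for known nonnegative integers $T$ and $D$.

(b) At time $t$, the updating system posts a point $x(t)\in\Re^n$. It then receives a *report*, consisting of the *ticket* $\pi(t)$, the time $\tau(t)$, the index $i(t)$, the value $f_{i(t)}(x(\tau(t)))$, and a vector $g(t)\in\partial f_{i(t)}(x(\tau(t)))$.

(c) A *scheduler* chooses $\pi(t)$, $\tau(t)$, and $g(t)$ as measurable functions of $j(0),\dots,j(t+T)$, of $x(0),\dots,x(t)$, and of a random seed independent of the indices.

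Part (c) takes the place of the independence condition in Assumption 3.1(c) of [16]. The scheduler may know the problem, the method, and every index that is eligible for delivery.

**Proposition 2.1:** Let Assumptions 2.1 and 2.2 hold, and let $\epsilon,\delta\in(0,\frac12]$. There is a deterministic method that posts points of norm at most 3 and, for every scheduler, returns $\hat x\in X$ with $f(\hat x)-f^*\le\epsilon$ with probability at least $1-\delta$. The number of reports it receives is at most
$$c\,\ln^2\frac1\epsilon\left(\frac T\epsilon+\frac{D+\sqrt{T+1}\,\ln\frac1{\epsilon\delta}}{\epsilon^2}\right),\tag{4}$$
where $c$ is an absolute constant.

The method is a bisection on $f^*$. Each bisection step is a *test*, and each test consists of $K$ *sweeps*.

**Parameters.** A test is given a level $\gamma$ and numbers $\epsilon,\delta\in(0,\frac12]$. Let $d=2^L$ be the largest power of two not exceeding $\min\{1/\epsilon,\,2\sqrt{T+1}\}$, so that $L\ge1$. Let $c_0\le1/2048$ be the absolute constant defined before Lemma 4.2, and set
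$$\lambda=d\epsilon,\qquad\eta=\frac{c_0d^2\epsilon}{12},\qquad K=\left\lceil\frac{c_1\log_2^2(1/\epsilon)}{d\epsilon^2}\right\rceil,$$
$$\theta=\frac{12dL^2}K,\qquad A=\frac{8\ln(4K)}{c_0},\qquad\sigma^2=\frac\lambda{2\eta A}.$$
The absolute constant $c_1$ is large enough that $Kd\epsilon^2\ge\max\{156L^2/c_0,\,A\}$. It follows that
$$\lambda\le1,\qquad\theta\le\eta\epsilon\le\frac\eta d\le\frac{c_0}{12},\qquad\ln2+\theta K+\frac1{2\sigma^2}\le2\eta\epsilon K.\tag{5}$$
Let $B$ be the smallest multiple of $d$ with
$$B\ge8dD,\qquad B\ge18d^2\ln(6Kd^2/\delta).\tag{6}$$

**The sweep.** Its inputs are a center $y\in X$ and a symmetric matrix $\Sigma$ with $0\prec\Sigma\preceq I$. A sweep that starts at time $t_0$ lasts $B+2T+D$ steps. It accepts the $B$ reports with tickets
$$t_0+D+T,\ \dots,\ t_0+D+T+B-1,$$
and ignores all others. By Eq. (3), these reports arrive during the sweep, no earlier than time $t_0+D$, and were computed at points posted during the sweep.

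Number the accepted reports $b=1,\dots,B$ in order of arrival. Let $i_b$, $z_b$, and $g_b$ be their indices, evaluation points, and subgradients. Divide them into $d$ consecutive *cells* of equal size, and let $p(b)$ be the cell of report $b$. For a cell $p$ and a set $J$ of cells, put
$$G_p=\frac1B\sum_{b:\,p(b)=p}g_b,\qquad G_J=\sum_{p\in J}G_p.$$
For $l=0,\dots,L$, the *intervals of level* $l$ divide $\{1,\dots,d\}$ into $2^l$ consecutive parts of equal length. Let $J_l(p)$ be the one containing $p$. With $\lambda_0=\lambda$ and $\lambda_l=\lambda/L$ for $l\ge1$, define
$$w_p=-\Sigma\sum_{l=0}^L\lambda_l\sum_{s\in J_l(p),\ s<p}G_s.\tag{7}$$
At each time the sweep posts $y+w_p$, where $p$ is the first incomplete cell, or $p=d$ once all cells are complete. Note that $w_p$ depends only on earlier cells and that $\|w_p\|\le2\lambda\le2$.

Let $\mathcal L$ be the set of intervals of levels $1,\dots,L$ that are left halves of an interval of the preceding level. For $J\in\mathcal L$, put $u_J=\Sigma G_J/\|G_J\|_\Sigma$, with $u_J=0$ if $G_J=0$. The sweep returns
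$$\begin{aligned}\bar g&=\frac1B\sum_bg_b,\qquad M=\frac2L\sum_{J\in\mathcal L}\frac{|J|}d\,u_Ju_J',\\ v&=\frac1B\sum_b\Big(f_{i_b}(z_b)+g_b'(y-z_b)\Big)-\frac\lambda2\|\bar g\|_\Sigma^2.\end{aligned}\tag{8}$$

**The test.** Define
$$\phi(s)=\max\{0,\,1+\bar s-\bar s^2\},\qquad\text{where }\bar s=\min\{s,c_0\}.$$
Let $\Sigma_0=I$, and let $\rho_0$ be the density of the normal distribution $N(0,\sigma^2I)$. For $k=0,\dots,K-1$, do the following.

(1) Let $x_k$ be the centroid of $\rho_k$, and let $y_k$ be the point of $X$ nearest to $x_k$ in the norm $\|\cdot\|_{\Sigma_k^{-1}}$.

(2) Run a sweep with inputs $y_k$ and $\Sigma_k$, obtaining $\bar g_k$, $M_k$, and $v_k$.

(3) If $\bar g_k'(x_k-y_k)\ge0$, put $\tilde g_k=\bar g_k$. Otherwise, put
$$\tilde g_k=\bar g_k-\frac{\bar g_k'(x_k-y_k)}{\|x_k-y_k\|^2_{\Sigma_k^{-1}}}\,\Sigma_k^{-1}(x_k-y_k).$$

(4) Put $r_k=\min\{v_k-\gamma,\ c_0/\eta\}$, and update
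$$\Sigma_{k+1}=\Sigma_k-\theta M_k,\qquad\rho_{k+1}(u)=\rho_k(u)\,\phi\Big(\eta\big[\tilde g_k'(x_k-u)-r_k\big]\Big).\tag{9}$$

The test *accepts* if $\sum_kr_k\le0$. In that case the set $S=\{k\mid r_k<c_0/\eta\}$ is nonempty, and the test returns $\bar y=\frac1{|S|}\sum_{k\in S}y_k$. We verify in Section 4 that all the steps are well defined.

**Proposition 2.2:** Let Assumptions 2.1 and 2.2 hold. With probability at least $1-\delta$, both of the following are true.

(a) If $\gamma\ge f^*+5\epsilon$, the test accepts.

(b) If the test accepts, then $f(\bar y)\le\gamma+5\epsilon$.

## 3. Lower Bounds for the Random Selection Rule

The first result shows that Prop. 2.1 cannot be obtained by tuning iteration (2).

**Proposition 3.1:** Let $0<\epsilon\le1/16$ and $T\ge0$. There is a problem satisfying Assumption 2.1, with $m=n=2$ and affine components, and a scheduler satisfying Assumption 2.2 with $D=0$, for which the following holds. Let iteration (2) start at $x(0)=0$ and use any nonnegative stepsizes, and let
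$$N\le\frac{T+1}{256\,\epsilon^2}.$$
Then, for every realization of the indices, each point $x$ in the convex hull of $x(0),\dots,x(N)$ satisfies $f(x)-f^*>\epsilon$.

The second result applies to general updating systems.

**Proposition 3.2:** Let $0<\epsilon\le1/24$. Consider a method, possibly randomized, that receives $N$ reports and posts points of norm at most $\bar R$, where $N$ and $\bar R$ do not depend on $n$. Suppose that for every problem and scheduler satisfying Assumptions 2.1 and 2.2, it returns $\hat x\in X$ with $f(\hat x)-f^*\le\epsilon$ with probability at least $1/2$. Then
$$N\ge\max\left\{\frac{T+1}{16\,\epsilon},\ \frac{D+1}{8\,\epsilon^2}\right\}.$$

**Remark 3.1:** If $T\ge\epsilon^{-2}$ or $T\le(D+1)^2$, then $\sqrt T/\epsilon^2\le T/\epsilon+(D+1)/\epsilon^2$. In these cases Props. 2.1 and 3.2 show that the optimal number of reports, for the methods of Prop. 3.2, is
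$$\frac T\epsilon+\frac{D+1}{\epsilon^2}$$
up to a factor $O(\ln^3(1/\epsilon))$. This covers every $T$ when $D+1\ge1/\epsilon$. For $(D+1)^2<T<\epsilon^{-2}$, we have not determined whether the term $\sqrt T/\epsilon^2$ in (4) is necessary.

## 4. Proofs of the Upper Bound

Lemma 4.1 describes one sweep. Lemmas 4.2 and 4.3 lead to part (a) of Prop. 2.2, and Lemma 4.4 leads to part (b). These four lemmas do not use the randomness of the indices, which enters only in Lemma 4.5.

Besides the inequalities of Hoeffding and of Paley and Zygmund, we use two published results.

**Theorem 4.1:** (*Borell's Lemma*; see [2], Theorem 2.4.6) There is an absolute constant $\Gamma\ge1$ such that $E\{Z^4\}\le\Gamma\,(E\{Z^2\})^2$ for every real random variable $Z$ with a log-concave density.

**Theorem 4.2:** (Tropp [23], Lemma 3.4) For finitely many independent bounded random symmetric matrices $Y_b$,
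$$E\Big\{\operatorname{tr}\exp\sum_bY_b\Big\}\le\operatorname{tr}\exp\sum_b\log E\{e^{Y_b}\}.$$

Throughout, $\kappa=\lambda L^2$. For a sweep we write $\hat f=\frac1B\sum_bf_{i_b}$, and for sweep $k$ we write $\hat f_k$.

**Lemma 4.1:** The outputs of a sweep satisfy the following.

(a) $M\succeq0$ and $\operatorname{tr}M\le\operatorname{tr}(\Sigma^{-1}M)\le1$.

(b) For all $u\in\Re^n$, we have $\bar g'(y-u)\ge v+\frac\lambda2\|\bar g\|_\Sigma^2-\hat f(u)$.

(c) If $a_i\le f_i$ are affine functions with gradients $h_i$, then
$$v\ge\frac1B\sum_b\Big(a_{i_b}(y)-\kappa\,h_{i_b}'Mh_{i_b}\Big)-2\epsilon.$$

**Proof:** (a) We have $u_J'\Sigma^{-1}u_J\le1$ and $\Sigma^{-1}\succeq I$. At each of the $L$ levels, the intervals in $\mathcal L$ have total length $d/2$.

(b) Average the inequalities $f_{i_b}(u)\ge f_{i_b}(z_b)+g_b'(u-z_b)$ and use Eq. (8).

(c) An affine minorant of a 1-Lipschitz function has $\|h_i\|\le1$. Since $f_{i_b}(z_b)\ge a_{i_b}(y)+h_{i_b}'(z_b-y)$, we have
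$$v+\frac\lambda2\|\bar g\|_\Sigma^2\ge\frac1B\sum_ba_{i_b}(y)+\frac1B\sum_b(h_{i_b}-g_b)'(z_b-y).\tag{10}$$
We estimate the last sum in three steps.

First we replace $z_b-y$ by $w_{p(b)}$. As $p$ runs through an interval $J$ of level $l$, the inner sum in Eq. (7) receives increments of total norm at most $|J|/d$. It is then reset to zero, which changes it by at most the same amount. Since $\sum_l\lambda_l=2\lambda$, the posted points form a path of length at most $4\lambda$.

If report $b$ arrives at time $t$, then $x(t)=y+w_{p(b)}$, and $z_b$ was posted at most $D$ steps earlier. Each step of the path therefore affects at most $D$ reports, and
$$\sum_b\|z_b-y-w_{p(b)}\|\le4\lambda D.$$
Thus the replacement changes the right side of Eq. (10) by at most $8\lambda D/B$, which is at most $\epsilon$ by Eq. (6).

Second, let $Q$ be the sum of $\|G_J\|_\Sigma^2$ over all intervals of levels $1,\dots,L$. For each interval $J$,
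$$2\sum_{s,p\in J,\ s<p}G_p'\Sigma G_s=\|G_J\|_\Sigma^2-\sum_{p\in J}\|G_p\|_\Sigma^2.$$
Since $\sum_p\|G_p\|_\Sigma^2\le1/d$ and $\lambda/d=\epsilon$, we obtain
$$-\frac1B\sum_bg_b'w_{p(b)}=-\sum_pG_p'w_p\ge\frac\lambda2\|\bar g\|_\Sigma^2+\frac\lambda{2L}Q-\epsilon.\tag{11}$$

Third, for $J\in\mathcal L$, let $J^+$ be the corresponding right half. Any two cells $s<p$ satisfy $s\in J$ and $p\in J^+$ for exactly one $J\in\mathcal L$. If that $J$ has level $l$, the coefficient of $-\Sigma G_s$ in $w_p$ is $\lambda_J=\lambda_0+\dots+\lambda_{l-1}\le2\lambda$. Put $H_J=\frac1B\sum_{b:\,p(b)\in J^+}h_{i_b}$. Then
$$\frac1B\sum_bh_{i_b}'w_{p(b)}=-\sum_{J\in\mathcal L}\lambda_J\|G_J\|_\Sigma\,u_J'H_J\ge-\frac\lambda{2L}Q-2\lambda L\sum_{J\in\mathcal L}(u_J'H_J)^2.$$
The set $J^+$ contains $|J|B/d$ reports, so the Cauchy–Schwarz inequality gives
$$(u_J'H_J)^2\le\frac{|J|}d\cdot\frac1B\sum_{b=1}^B(u_J'h_{i_b})^2.$$
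By the definition of $M$, it follows that
$$\frac1B\sum_bh_{i_b}'w_{p(b)}\ge-\frac\lambda{2L}Q-\frac\kappa B\sum_bh_{i_b}'Mh_{i_b}.\tag{12}$$
When Eqs. (11) and (12) are substituted in Eq. (10), the terms in $Q$ and $\|\bar g\|_\Sigma^2$ cancel, and the result follows. **Q.E.D.**

Part (a), together with $\theta\le1/2$, shows that the matrices $\Sigma_k$ are positive definite and nonincreasing. Since $\ln(1-s)\ge-2s$ on $[0,\frac12]$, it also gives
$$\sum_{k=0}^{K-1}\theta M_k\preceq I,\qquad\tfrac12\ln\det\Sigma_K\ge-\theta K.\tag{13}$$

We now fix $c_0=1/(2048\,\Gamma^2)$.

**Lemma 4.2:**

(a) The function $\phi$ is nondecreasing and log-concave, and $\ln\phi(s)\ge s-2s^2$ for $|s|\le c_0$.

(b) If $Z$ is constant or has a log-concave density, and $E\{Z\}\ge-c_0$, then $E\{\phi(Z)\}\le1+E\{Z\}$.

**Proof:** (a) The function $\phi$ is the positive part of a nondecreasing concave function. For the last claim, apply $\ln(1+x)\ge x-\frac23x^2$, valid for $|x|\le\frac14$, with $x=s-s^2$.

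(b) Since $\phi\le1+c_0$, we may assume that $|E\{Z\}|\le c_0$. Put $q^2=E\{Z^2\}$. For all $s$,
$$\phi(s)\le1+s-s^2+4s^4.$$
Indeed, for $|s|\le\frac12$ we have $\phi(s)\le1+s-s^2$. For $|s|>\frac12$ we have $\phi(s)\le\max\{0,1+s\}$, and the right side is at least this large. Hence Theorem 4.1 gives the result when $q^2\le1/(4\Gamma)$.

Now let $q^2>1/(4\Gamma)$. Hölder's inequality and Theorem 4.1 give $E\{|Z|\}\ge q/\sqrt\Gamma\ge2c_0$. Thus $Z_-=\max\{0,-Z\}$ satisfies
$$E\{Z_-\}=\tfrac12\big(E\{|Z|\}-E\{Z\}\big)\ge\frac q{4\sqrt\Gamma}\ge\frac1{8\Gamma}.$$
By the Paley–Zygmund inequality, $Z_-\ge\frac12E\{Z_-\}$ with probability at least $(E\{Z_-\})^2/(4q^2)\ge1/(64\Gamma)$. On that event $\phi(Z)\le1-1/(16\Gamma)$. Therefore
$$E\{\phi(Z)\}\le1+c_0-\frac1{1024\,\Gamma^2}=1-c_0\le1+E\{Z\}.$$
**Q.E.D.**

By induction, each $\rho_k$ is log-concave and is bounded by a multiple of $\rho_0$. Its integral is positive, because the new factor in Eq. (9) is at least $\phi(-c_0)>0$ on a halfspace containing the centroid. Hence the test is well defined.

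**Lemma 4.3:** Let $\beta_0,\dots,\beta_{K-1}$ be scalars with $|\beta_k|\le c_0/2$ and $\beta_k\le\eta(\gamma-\hat f_k(x^*))$. Then
$$\eta\sum_kr_k\le2\eta\epsilon K-\sum_k(\beta_k-4\beta_k^2).$$

**Proof:** We fix the outcome of the test and bound $\int\rho_K$ from both sides.

Let $U$ have density proportional to $\rho_k$. The variable $\eta[\tilde g_k'(x_k-U)-r_k]$ has mean $-\eta r_k\ge-c_0$. It is constant or has a log-concave density, since marginals preserve log-concavity. Lemma 4.2(b) gives $\int\rho_{k+1}\le e^{-\eta r_k}\int\rho_k$, so
$$\ln\int\rho_K\le-\eta\sum_kr_k.\tag{14}$$

For the lower bound, we first note that
$$\tilde g_k'(x_k-x^*)\ge\bar g_k'(y_k-x^*),\qquad\|\tilde g_k\|_{\Sigma_k}\le\|\bar g_k\|_{\Sigma_k}.\tag{15}$$
This is clear in the first case of step (3). In the second case, $\tilde g_k$ is obtained by adding to $\bar g_k$ a positive multiple of $e=\Sigma_k^{-1}(x_k-y_k)$. The definition of $y_k$ gives $e'(y_k-x^*)\ge0$, and by construction $\tilde g_k'(x_k-y_k)=\tilde g_k'\Sigma_ke=0$. These relations imply (15).

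Let $\xi$ have distribution $N(0,\sigma^2I)$, and put $u=x^*+\Sigma_K^{1/2}\xi$ and $s_k=\eta\sigma\|\tilde g_k\|_{\Sigma_K}$. We can write $\eta\,\tilde g_k'\Sigma_K^{1/2}\xi=s_k\nu_k$, where $\nu_k$ is a linear function of $\xi$ that is standard normal, or zero if $s_k=0$. Using Lemma 4.1(b), Eq. (15), and the relations $r_k\le v_k-\gamma$ and $\Sigma_K\preceq\Sigma_k$, we obtain
$$\eta\big[\tilde g_k'(x_k-u)-r_k\big]\ge\beta_k+\Delta_k,\qquad\Delta_k=As_k^2-s_k\nu_k.\tag{16}$$

Let $\omega^2=2\ln(4K)$, so that $A=4\omega^2/c_0$. Let $\Omega$ be the event that $|\nu_k|\le\omega$ for all $k$. It is symmetric under $\xi\mapsto-\xi$ and has probability at least $1/2$. We claim that
$$E\{\ln\phi(\beta_k+\Delta_k)\mid\Omega\}\ge\beta_k-4\beta_k^2.\tag{17}$$
If $s_k\ge\omega/A$, then $\Delta_k\ge0$ on $\Omega$, and the claim follows from Lemma 4.2(a). If $s_k<\omega/A$, then $|\Delta_k|\le2s_k\omega\le c_0/2$ on $\Omega$, so
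$$\ln\phi(\beta_k+\Delta_k)\ge\beta_k-4\beta_k^2+\Delta_k-4\Delta_k^2.$$
By symmetry, $E\{\Delta_k\mid\Omega\}=As_k^2$, while $4\Delta_k^2\le16\omega^2s_k^2\le As_k^2$. This proves (17).

Changing variables from $u$ to $\xi$ and using Eq. (16), we find
$$\int\rho_K\ge(\det\Sigma_K)^{1/2}\,E\left\{\exp\left(\frac{\|\xi\|^2-\|u\|^2}{2\sigma^2}\right)\prod_k\phi(\beta_k+\Delta_k)\right\}.$$
Here $\|u\|^2\le1+2(x^*)'\Sigma_K^{1/2}\xi+\|\xi\|^2$, and the linear term has mean zero given $\Omega$. We restrict the expectation to $\Omega$ and apply Jensen's inequality with Eqs. (13) and (17). This gives
$$\ln\int\rho_K\ge-\ln2-\theta K-\frac1{2\sigma^2}+\sum_k(\beta_k-4\beta_k^2).$$
The result follows from Eqs. (5) and (14). **Q.E.D.**

We next construct the minorants to which Lemma 4.1(c) will be applied. They are not computed by the method.

Let $\mathcal A_i$ be the set of affine functions $a\le f_i$ with $a(0)\ge-3$. This set is compact and convex. Its members take values in $[-4,2]$ on $X$, and it contains every tangent of $f_i$ at a point of $X$.

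Put $\mu=8\kappa/\theta$ and $q_{i,0}=0$. For each $k$, let $a_{i,k}$ be the unique maximizer over $\mathcal A_i$ of
$$a(y_k)-\frac\mu2\|\nabla a-q_{i,k}\|^2,$$
and let $h_{i,k}=\nabla a_{i,k}$. Define
$$q_{i,k+1}=\begin{cases}(I-\theta M_k)h_{i,k}&\text{if }k\in S,\\ q_{i,k}&\text{otherwise.}\end{cases}$$
Note that $a_{i,k}$ is determined before sweep $k$ begins.

**Lemma 4.4:** If $S$ is nonempty, then for every $i$,
$$\sum_{k\in S}\Big(a_{i,k}(y_k)-2\kappa\,h_{i,k}'M_kh_{i,k}\Big)\ge|S|\,f_i(\bar y)-\epsilon K.$$

**Proof:** We drop the index $i$ and write $P_k=\theta M_k$. Let $a$ be a tangent of $f_i$ at $\bar y$, with gradient $h$. The optimality condition for $a_k$ gives
$$a(y_k)-a_k(y_k)\le\mu(h_k-q_k)'(h-h_k)\le\frac\mu2\Big(\|h-q_k\|^2-\|h-h_k\|^2\Big).$$
For $k\in S$, since $0\preceq P_k\preceq I$, we have
$$\begin{aligned}\|h-q_{k+1}\|^2&\le\|h-h_k\|^2+2h'P_kh_k-h_k'P_kh_k\\&\le\|h-h_k\|^2+2h'P_kh-\tfrac12h_k'P_kh_k.\end{aligned}$$
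Combining these relations yields
$$a(y_k)-a_k(y_k)+\frac\mu4h_k'P_kh_k\le\frac\mu2\Big(\|h-q_k\|^2-\|h-q_{k+1}\|^2\Big)+\mu\,h'P_kh.$$
Sum over $k\in S$. The differences telescope, because $q_k$ does not change for $k\notin S$. By Eq. (13) and $\|h\|\le1$, the right sides add to at most $3\mu/2=\epsilon K$. Finally, $\mu\theta/4=2\kappa$ and $\sum_{k\in S}a(y_k)=|S|f_i(\bar y)$. **Q.E.D.**

In the following definitions, sums over $b$ run over the accepted reports of sweep $k$:
$$\zeta_k=\hat f_k(x^*)-f^*,\qquad\chi_k=\frac1B\sum_ba_{i_b,k}(y_k)-\frac1m\sum_ia_{i,k}(y_k),$$
$$\hat V_k=\frac1B\sum_bh_{i_b,k}h_{i_b,k}',\qquad V_k=\frac1m\sum_ih_{i,k}h_{i,k}'.$$

**Lemma 4.5:** With probability at least $1-\delta$, we have
$$\Big|\sum_k\zeta_k\Big|\le\epsilon K,\qquad\Big|\sum_k\chi_k\Big|\le\epsilon K,$$
and, for all $k$,
$$|\zeta_k|\le\frac1d,\qquad|\chi_k|\le\frac1d,\qquad\hat V_k\preceq2V_k+\frac1{dL^2}I.$$

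**Proof:** Let $t_k$ be the starting time of sweep $k$. Let $\mathcal F_k$ be generated by the scheduler's seed and the indices $j(t)$ with $t\le t_k+T-1$. By Assumption 2.2(c), all earlier reports are $\mathcal F_k$-measurable, and hence so are $y_k$ and the $a_{i,k}$.

The tickets accepted in sweep $k$ form a fixed set, and the indices on those tickets are independent of $\mathcal F_k$ and are $\mathcal F_{k+1}$-measurable. The quantities $\zeta_k$, $\chi_k$, and $\hat V_k$ do not depend on the order of these indices. Given $\mathcal F_k$, each is therefore an average of $B$ independent identically distributed terms.

For $\zeta_k$ and $\chi_k$, the terms have mean zero and lie in an interval of length 6. Hoeffding's lemma bounds the conditional moment generating functions by $s\mapsto\exp(9s^2/(2B))$. Since $\epsilon^2K\ge d^{-2}$, each of the $2K+2$ scalar inequalities fails with probability at most $2\exp(-B/(18d^2))$.

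For the matrix inequality, condition on $\mathcal F_k$ and put $Y=B(\hat V_k-2V_k)$. If $h=h_{i,k}$ with $i$ uniform, then $\|h\|\le1$ gives
$$\log E\{e^{hh'}\}\preceq E\{e^{hh'}\}-I\preceq2V_k.$$
Theorem 4.2, with $-2BV_k$ as an additional constant summand, yields $E\{\operatorname{tr}e^Y\}\le n$. Also $E\{\operatorname{tr}Y\}=-B\operatorname{tr}V_k\ge-B$. Hence
$$E\{\operatorname{tr}(e^Y-I-Y)\}\le B.$$
Put $s=B/(dL^2)$. Since $L^2\le2d$, we have $s\ge B/(2d^2)\ge9$. By Markov's inequality, $Y$ has an eigenvalue exceeding $s$ with probability at most
$$\frac B{e^s-1-s}\le4d^2se^{-s}\le4d^2\exp\Big(-\frac B{18d^2}\Big).$$
The total failure probability is at most $6Kd^2\exp(-B/(18d^2))$, which is at most $\delta$ by Eq. (6). **Q.E.D.**

**Proof of Prop. 2.2:** We work on the event of Lemma 4.5.

(a) Let $\gamma\ge f^*+5\epsilon$, and put $\beta_k=\eta(5\epsilon-\zeta_k)$. Then $\beta_k\le\eta(\gamma-\hat f_k(x^*))$. By Eq. (5), $|\beta_k|\le6\eta/d\le c_0/2$, and
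$$4\beta_k^2\le\frac{144\,\eta^2}{d^2}=12c_0\,\eta\epsilon\le\eta\epsilon.$$
Since $\sum_k\beta_k\ge4\eta\epsilon K$, Lemma 4.3 gives $\sum_kr_k\le-\epsilon K$. Thus the test accepts.

(b) By Lemmas 4.1(a) and 4.5,
$$\kappa\operatorname{tr}(M_k\hat V_k)\le2\kappa\operatorname{tr}(M_kV_k)+\epsilon.$$
For $k\in S$ we have $r_k=v_k-\gamma$, so Lemma 4.1(c) gives
$$r_k\ge\frac1m\sum_i\Big(a_{i,k}(y_k)-2\kappa\,h_{i,k}'M_kh_{i,k}\Big)-\gamma+\chi_k-3\epsilon.$$
For $k\notin S$, since $d\epsilon\le1$, we have
$$r_k=\frac{12}{d^2\epsilon}\ge\frac6d+6\epsilon\ge\chi_k+6\epsilon.$$
Suppose the test accepts. Summing over all $k$, and using Lemma 4.4 and $\sum_k\chi_k\ge-\epsilon K$, we obtain
$$0\ge\sum_kr_k\ge|S|\big(f(\bar y)-\gamma-5\epsilon\big)+4\epsilon\,(K-|S|).$$
Hence $f(\bar y)\le\gamma+5\epsilon$. **Q.E.D.**

**Proof of Prop. 2.1:** A test receives $K(B+2T+D)$ reports. This number is at most an absolute constant times
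$$\frac{\ln^2(1/\epsilon)}{d\epsilon^2}\Big(T+dD+d^2\ln\frac1{\epsilon\delta}\Big).$$
The choice of $d$ gives $d\le2\sqrt{T+1}$ and $T/d\le2T\epsilon+\sqrt{T+1}$. So the cost of one test has the form (4).

We maintain a point $\hat x\in X$ and an interval that contains both $f^*$ and $f(\hat x)$. Initially $\hat x=0$ and the interval is $[-2,2]$. If the current length is $W>\epsilon$, we test the midpoint $\gamma$ with accuracy parameter $W/20$.

If the test accepts, we set $\hat x=\bar y$ and lower the upper endpoint to $\gamma+W/4$. Otherwise, we raise the lower endpoint to $\gamma-W/4$. By Prop. 2.2, the invariant is preserved unless the test fails. The length is multiplied by $3/4$ in either case.

After a fixed number $n_0=O(\ln(1/\epsilon))$ of tests, the length is at most $\epsilon$. We give each test the failure probability $\delta/n_0$. The starting times are deterministic, so Lemma 4.5 applies to each test conditionally on the past. The accuracy parameters decrease geometrically and exceed $\epsilon/20$, so the total cost again has the form (4). **Q.E.D.**

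## 5. Proofs of the Lower Bounds

Both proofs use the following *sorting scheduler* for $m=2$. Divide the tickets, and likewise the times, into consecutive blocks of length $T+1$. Within each block, deliver first the tickets with index 1 and then those with index 2, always with $\tau(t)=t$. This scheduler satisfies Assumption 2.2.

The first $N$ times split into at most $2\lceil N/(T+1)\rceil$ consecutive *phases*, some possibly empty. Odd phases use only $f_1$, and even phases use only $f_2$.

**Proof of Prop. 3.1:** Put $a=4\epsilon$, and let
$$X=\{(s,u)\mid0\le s\le1,\ |u|\le a(1-s)\},$$
$$f_1(s,u)=\tfrac12\big(a(1-s)+u\big),\qquad f_2(s,u)=\tfrac12\big(a(1-s)-u\big).$$
Assumption 2.1 holds, $f(s,u)=2\epsilon(1-s)$, and $f^*=0$. Each $f_i$ vanishes on one side of the triangle $X$, and $-\nabla f_i$ is an outward normal to that side.

Suppose a phase that uses $f_1$ starts at $x=(s,u)\in X$. The projection of $x$ on the line $\{f_1=0\}$ is
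$$x^+=x+\frac{2f_1(x)}{1+a^2}\,(a,-1).$$
Its first coordinate lies between $s$ and $s+2a^2(1-s)\le1$, so $x^+\in X$. A step that passes $x^+$ is projected back to $x^+$. Hence, whatever the stepsizes, all iterates of the phase lie on the segment from $x$ to $x^+$. The same argument applies to $f_2$.

Each phase therefore increases $s$ by at most $2a^2$. Under the sorting scheduler, all of $x(0),\dots,x(N)$ satisfy
$$s\le64\,\epsilon^2\left\lceil\frac N{T+1}\right\rceil<\frac12.$$
Thus $f>\epsilon$ on their convex hull. **Q.E.D.**

**Proof of Prop. 3.2:** We may assume that $\bar R\ge1$. Let $X$ be the unit ball. For an integer $M$ chosen below, let $e_1,\dots,e_M$ be a uniformly random orthonormal family in $\Re^n$, and put
$$\xi_l(x)=e_l'x,\qquad a=M^{-1/2},\qquad b=\frac a{4M}.$$
Consider a point $x$ of norm at most $\bar R$ that is determined by $e_1,\dots,e_k$ and by randomness independent of the family. For $l>k$, we have $E\{\xi_l(x)^2\}\le\bar R^2/(n-M)$. For $n$ large enough, Markov's inequality shows that any $N+1$ points of this kind satisfy, with probability at least $3/4$,
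$$|\xi_l(x)|<b/2\qquad\text{for all }l>k,\tag{18}$$
where each point has its own $k$.

*The bound in $T$.* Use the sorting scheduler, and let $M=2\lceil N/(T+1)\rceil+1$. With $\xi_0\equiv a$, define
$$\psi_l=\max\{0,\ \xi_{l-1}-\xi_l-b\},\qquad l=1,\dots,M,$$
$$f_1=a\sum_{l\text{ odd}}\psi_l,\qquad f_2=a\sum_{l\text{ even}}\psi_l.$$
The scheduler uses the subgradient zero for a term at its kink. Each $e_l$ occurs in at most one term of each component, so Assumption 2.1 holds. The value $f^*=0$ is attained at $a\sum_le_l$.

Consider a modified run in which the reports of phase $k$ are computed with the terms $\psi_l$, $l>k$, deleted. In this run, the points posted in phase $k$ depend on the family only through $e_1,\dots,e_k$. The output depends on it only through $e_1,\dots,e_{M-1}$. So Eq. (18) holds for all these points with probability at least $3/4$.

On that event, the terms deleted in phase $k$ vanish near the posted point, since by parity they have $l\ge k+2$. By induction on time, the true run coincides with the modified one. The output then satisfies
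$$f(\hat x)=\frac a2\sum_l\psi_l(\hat x)\ge\frac a2\big(a-\xi_M(\hat x)-Mb\big)\ge\frac1{4M}.$$
By averaging, this holds with probability at least $3/4$ for some fixed family. Therefore $M\ge1/(4\epsilon)$. Since $M<2N/(T+1)+3$ and $\epsilon\le1/24$, we obtain $N\ge(T+1)/(16\epsilon)$.

*The bound in $D$.* Let $m=1$, $\pi(t)=t$, and $\tau(t)=(D+1)\lfloor t/(D+1)\rfloor$. With $M=\lceil N/(D+1)\rceil+1$, define
$$f(x)=\max_{1\le l\le M}\big(\xi_l(x)-lb\big).$$
The scheduler uses the subgradient of the first maximizing term. All reports in the $k$th block of $D+1$ times are computed at the first point posted in that block.

In the modified run, restrict the maximum to $l\le k$ during block $k$. The first point of block $k$ then depends on the family only through $e_1,\dots,e_{k-1}$, and the output only through $e_1,\dots,e_{M-1}$. On the event (18), term $k$ strictly exceeds all later terms at the first point of block $k$. So the true and modified runs again coincide, and
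$$f(\hat x)\ge-\frac b2-Mb\ge-\frac a2,\qquad f^*\le f\Big(-a\sum_le_l\Big)\le-a.$$
As before, we conclude that $a/2\le\epsilon$, that is, $M\ge1/(4\epsilon^2)$. Since $M<N/(D+1)+2$, this gives $N\ge(D+1)/(8\epsilon^2)$. **Q.E.D.**
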